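\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{What sets the stability threshold of\\ similarity matching networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

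\maketitle

\begin{abstract}
A layer of neurons with Hebbian feedforward and anti-Hebbian lateral synapses can learn the principal subspace of its input. For the network derived from similarity matching, Pehlevan, Sengupta and Chklovskii classified the fixed points and found the exact ratio of learning rates at which the principal subspace loses linear stability. Their threshold is a simple formula, but it comes at the end of a long calculation. Can it be seen directly? Here, we give a short, self-contained proof of their full theorem. Written in the synaptic weights themselves, the linearized dynamics splits into scalar equations and $3\times3$ blocks. Each block has a null vector supplied by symmetry, and adding twice the identity turns it into a product of two triangular matrices. Together, these facts let us read the threshold off the trace. Changing one row of the block proves the companion theorem on whitening. We also show that the two thresholds are a single inequality between feedforward and lateral weights.
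\end{abstract}

\section{Introduction}

A synapse sees only the two neurons that it joins, yet plasticity has to bring a whole circuit to a useful state and keep it there. Linear dimensionality reduction is one of the few tasks for which we can say exactly when this succeeds. One Hebbian neuron learns the top principal component \citep{oja1982}, and several neurons can learn the principal subspace if anti-Hebbian lateral connections make them compete \citep{foldiak1989}. The stability of such networks depends on the relative speed of the two kinds of plasticity \citep{leen1991}.

\citet{phc2015} derived a network of this type from a similarity matching objective. \citet{psc2018} recast its learning rules as gradient descent-ascent with an arbitrary ratio of learning rates, $\tau$. Their main result, Theorem 1 of that paper, describes the fixed points and gives a necessary and sufficient condition on $\tau$ for linear stability. To prove it, they replace the feedforward weights by the neural filters and, following \citet{phc2015}, split a filter perturbation into three components. Separate arguments give a commutation relation and the spectrum of the lateral weights. They then find a matrix-valued conserved quantity and use it to eliminate one component. This leaves inhomogeneous $2\times2$ systems, whose trace and determinant yield two bounds on $\tau$ to be compared.

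Later work has gone in other directions. \citet{minden2018} analyzed a variant without rotational symmetry for sufficiently small $\tau$. \citet{centorrino2025} studied convergence with fully separated time scales, subject to two conjectures. \citet{lipshutz2026} proved convergence from almost every initial condition at $\tau=1/2$, quoting the original theorem for local stability. We know of no earlier proof of the sharp threshold other than the original one. Is all of its machinery needed?

Here, we show that it is not. We stay with the weights, so there is no filter dynamics to derive, no perturbation to decompose, and no conserved quantity to find. We also never expand a determinant or a characteristic polynomial. The eigenvalues of each $3\times3$ block $\bJ$ of the Jacobian follow from its null vector, its trace, and a triangular factorization of $\bJ+2\bI$.

Several ingredients have precedents. Expanding the weights in eigenvectors of the input covariance, so that the Jacobian breaks into small blocks, is a classical device, used by \citet{leen1991} for related networks. The diagonal form of the fixed points appears in \citet[Lemma 1]{lipshutz2026}. For the whitening network, \citet[Appendix E]{psc2018} also set aside a rotational zero mode of a $3\times3$ block, in other variables, and examine the sum and product of the remaining eigenvalues. What we add is that, in the weight variables, the block can be written down at once and the sum determines the product. No result from these papers is assumed below.

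The paper is arranged as follows. In Section \ref{S2}, we state the theorem for Principal Subspace Projection (PSP) and explain the idea of the proof. In Section \ref{S3}, we state its counterpart for Principal Subspace Whitening (PSW). In Section \ref{S4}, we merge the two thresholds into one inequality. Appendix \ref{APSP} contains the entire proof of the main theorem, and Appendix \ref{APSW} adapts it to whitening.

\section{From learning rules to the stability threshold for PSP}\label{S2}

\subsection{Offline PSP dynamics}

Let the columns of $\bX\in\mathbb{R}^{n\times T}$ be centered inputs, with covariance $\bC=\frac1T\bX\bX^\top$, which may be singular. A network of $k\le n$ neurons has feedforward weights $\bW\in\mathbb{R}^{k\times n}$ and lateral weights $-\bM$, where $\bM\in\mathbb{R}^{k\times k}$ is symmetric and positive definite. Its output is $\bY=\bF\bX$, where the rows of $\bF=\bM^{-1}\bW$ are called the neural filters. Since $\frac1T\bY\bX^\top=\bF\bC$ and $\frac1T\bY\bY^\top=\bF\bC\bF^\top$, the learning dynamics of \citet{psc2018} reads
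\begin{align}\label{psp}
\bW=\bM\bF,\qquad \dot\bW=2(\bF\bC-\bW),\qquad \tau\dot\bM=\bF\bC\bF^\top-\bM,
\end{align}
with $\tau>0$. A principal subspace is the span of $k$ orthonormal eigenvectors of $\bC$ belonging to its $k$ largest eigenvalues, counted with multiplicity.

Eq.~\eqref{psp} keeps its form under orthogonal changes of output and input coordinates, $\bQ$ and $\bV$:
\begin{align}\label{sym}
(\bW,\bM,\bF,\bC)\longmapsto(\bQ\bW\bV,\ \bQ\bM\bQ^\top,\ \bQ\bF\bV,\ \bV^\top\bC\bV).
\end{align}
In particular, rotating the outputs takes fixed points to fixed points, and a perturbation in such a direction cannot decay. As in the original theorem, we therefore call a fixed point $(\bar\bW,\bar\bM)$ \emph{linearly stable} if every solution $(\delta\bW,\delta\bM)$ of the linearized dynamics converges, and the limit changes the filters only by an infinitesimal rotation:
\begin{align}\label{def}
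\delta\bF(t)\longrightarrow\bA\bar\bF\qquad\text{for some }\bA=-\bA^\top.
\end{align}
This property is unaffected by \eqref{sym}.

\subsection{Only the principal subspace is stable, and only below a threshold}

\begin{Th}[\citealp{psc2018}]\label{thPSP}
Let $(\bar\bW,\bar\bM)$ be a fixed point of \eqref{psp}, with filter matrix $\bar\bF$.
\begin{enumerate}
\item $\bar\bF\bar\bF^\top=\bI$.
\item The row space of $\bar\bF$ has a basis consisting of $k$ eigenvectors of $\bC$.
\item If the row space is not a principal subspace, the fixed point is unstable: the linearized dynamics has a positive eigenvalue.
\item Let the row space be principal, let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\bC$, and assume $\sigma_k>\sigma_{k+1}$ if $k<n$. Put
\begin{align}
\gamma_{ij}:=\frac{\sigma_i}{\sigma_j}+\frac{\sigma_j}{\sigma_i}=2+\frac{(\sigma_i-\sigma_j)^2}{\sigma_i\sigma_j}.
\end{align}
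Then linear stability is equivalent to
\begin{align}\label{tauPSP}
\tau<\frac{1}{2-4/\gamma_{ij}}\qquad\text{for all }i,j\le k,
\end{align}
where the bound is $+\infty$ when $\gamma_{ij}=2$.
\end{enumerate}
\end{Th}
\begin{proof} The proof is in Appendix \ref{APSP}. \end{proof}

Item 4 carries the difficulty, and the idea behind its proof is this. In coordinates adapted to the fixed point, the weights $W_{ij}$, $W_{ji}$ and $M_{ij}$ interact, to first order, only with one another. One of their three eigenvalues is zero by rotational symmetry, and the trace gives the sum of the other two, $\lambda_1+\lambda_2$. Now remove the feedforward weight decay by shifting the spectrum by $2$. The Hebbian gains of $W_{ij}$ and $W_{ji}$ that remain are $2\sigma_j/\sigma_i$ and $2\sigma_i/\sigma_j$, and only their product enters the determinant. The data cancel:
\begin{align*}
(\lambda_1+2)(\lambda_2+2)=4-2/\tau .
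\end{align*}
Thus the trace alone decides stability.

\section{From learning rules to the stability threshold for PSW}\label{S3}

The whitening network of \citet{psc2018} has a different lateral rule:
\begin{align}\label{psw}
\bW=\bM\bF,\qquad \dot\bW=2(\bF\bC-\bW),\qquad \tau\dot\bM=\bF\bC\bF^\top-\bI .
\end{align}
The matrix $\bM$ is again symmetric, and both \eqref{sym} and the definition of linear stability carry over.

\begin{Th}[\citealp{psc2018}]\label{thPSW}
Theorem \ref{thPSP} holds for the fixed points of \eqref{psw} with two changes. Item 1 becomes $\frac1T\bar\bY\bar\bY^\top=\bar\bF\bC\bar\bF^\top=\bI$, and condition \eqref{tauPSP} becomes
\begin{align}\label{tauPSW}
\tau<\frac{\sigma_i+\sigma_j}{2(\sigma_i-\sigma_j)^2}\qquad\text{for all }i,j\le k\text{ with }\sigma_i\ne\sigma_j .
\end{align}
\end{Th}
\begin{proof} The proof is in Appendix \ref{APSW}. \end{proof}

The original statement for PSW does not repeat the assumption $\sigma_k>\sigma_{k+1}$, but it is needed here too. Without it, Eq.~\eqref{out} below gives a constant perturbation that tilts the filters out of their span.

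\section{Game theoretical reading of the two thresholds}\label{S4}

Conditions \eqref{tauPSP} and \eqref{tauPSW} look unrelated, but they make the same comparison. By \eqref{sym}, an infinitesimal rotation $\bA$ of the outputs moves the feedforward weights by $\bA\bar\bW$ and the matrix $\bM$ by $\bA\bar\bM-\bar\bM\bA$.

\begin{cor}\label{cor}
For either network, under the assumptions of item 4, the fixed point is linearly stable if and only if
\begin{align}\label{game}
\Vert\bA\bar\bW\Vert_F^2>\tau\,\Vert\bA\bar\bM-\bar\bM\bA\Vert_F^2\qquad\text{for all antisymmetric }\bA\ne\bO .
\end{align}
\end{cor}
\begin{proof}
Condition \eqref{game} is invariant under \eqref{sym}. In the coordinates of the appendices, $\bar\bM=\diag(\sigma_1,\dots,\sigma_k)$ and $\bar\bW\bar\bW^\top=\bar\bM^p$, with $p=2$ for PSP and $p=1$ for PSW. The left side of \eqref{game} minus the right side is therefore
\begin{align*}
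\sum_{i<j}A_{ij}^2\left[\sigma_i^p+\sigma_j^p-2\tau(\sigma_i-\sigma_j)^2\right].
\end{align*}
Positivity of all the brackets is \eqref{tauPSP} for $p=2$ and \eqref{tauPSW} for $p=1$.
\end{proof}

The same quadratic form keeps the score in the min-max game between the two sets of synapses. With $\ell=\Tr\big(\bW\bW^\top-\bM^{-1}\bW\bC\bW^\top-\bM^p/p\big)$, both networks obey $\dot\bW=-\nabla_{\bW}\ell$ and $\tau\dot\bM=\nabla_{\bM}\ell$, so that
\begin{align*}
\dot\ell=-\Vert\dot\bW\Vert_F^2+\tau\Vert\dot\bM\Vert_F^2 .
\end{align*}
The first term is the gain of the minimizing, Hebbian player, and the second is that of the maximizing, anti-Hebbian player. By Corollary \ref{cor}, the principal subspace is linearly stable exactly when the Hebbian term dominates in every direction of rotation.

\section{Discussion}

We reproved the stability theorems for similarity matching networks, for every $\tau>0$, from one $3\times3$ matrix. The argument allows singular covariances and repeated eigenvalues within the principal subspace. It also settles the case in which $\tau$ equals the threshold, where a Jordan block makes perturbations grow linearly in time.

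The proof explains why each pair of modes imposes only one condition on $\tau$. Two eigenvalues can in general lose stability through either their sum or their product. Here the two are tied together, in such a way that a positive product forces a negative sum. The instability therefore always begins with a real eigenvalue meeting the rotational zero mode.

Like the original theorems, our results are local and concern the offline dynamics in continuous time. They do not address global convergence for $0<\tau<1/2$, which was conjectured by \citet{lipshutz2026}.

\appendix

\section{Proof of Theorem \ref{thPSP}}\label{APSP}

\subsection{Proof of items 1 and 2}

At a fixed point of \eqref{psp},
\begin{align}\label{fp}
\bar\bF\bC=\bar\bW=\bar\bM\bar\bF,\qquad \bar\bM=\bar\bF\bC\bar\bF^\top=\bar\bM\bar\bF\bar\bF^\top .
\end{align}
Cancelling $\bar\bM$ in the second equation gives item 1. The first says that the row space of $\bar\bF$, which has dimension $k$, is invariant under the symmetric matrix $\bC$. It therefore has an orthonormal basis of eigenvectors, which is item 2.

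\subsection{Proof of item 3}

Extend this basis to an orthonormal eigenbasis of $\bC$, with eigenvalues $\sigma_1,\dots,\sigma_n$, not yet assumed to be ordered. In these input coordinates, $\bar\bF$ is an orthogonal $k\times k$ matrix followed by zero columns. By \eqref{sym} and \eqref{fp} we may thus assume
\begin{align*}
\bC=\diag(\sigma_1,\dots,\sigma_n),\qquad \bar\bF=[\,\bI\ \ \bO\,],\qquad \bar\bM=\diag(\sigma_1,\dots,\sigma_k).
\end{align*}
In particular, $\sigma_1,\dots,\sigma_k>0$. Let $w_{ij}$, $m_{ij}$ and $f_{ij}$ be the entries of $\delta\bW$, $\delta\bM$ and $\delta\bF$, and set $m_{ij}=0$ for $j>k$. Linearizing the three equations in \eqref{psp} gives
\begin{align}\label{lin}
w_{ij}=\sigma_if_{ij}+m_{ij},\qquad
\dot w_{ij}=2(\sigma_jf_{ij}-w_{ij}),\qquad
\tau\dot m_{ij}=\sigma_jf_{ij}+\sigma_if_{ji}-m_{ij},
\end{align}
the last for $j\le k$ only. For $i\le k<j$, the entry $w_{ij}$ is decoupled from all the others:
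\begin{align}\label{out}
\dot w_{ij}=2\left(\sigma_j/\sigma_i-1\right)w_{ij}.
\end{align}
If the row space is not principal, then $\sigma_j>\sigma_i$ for some such pair. This proves item 3.

\subsection{Proof of item 4}\label{item4}

Now the row space is principal and there is a gap, so all the modes \eqref{out} decay. Fix $i,j\le k$, possibly equal, and put
\begin{align*}
r:=\sigma_j/\sigma_i,\qquad \gamma:=\gamma_{ij}=r+1/r,\qquad \kappa:=\gamma/\tau-2(\gamma-2).
\end{align*}
The inequality in \eqref{tauPSP} says that $\kappa>0$.

Substitute $\sigma_jf_{ij}=r(w_{ij}-m_{ij})$ and $\sigma_if_{ji}=(w_{ji}-m_{ij})/r$ into \eqref{lin}. The vector $\bz=(w_{ij},w_{ji},m_{ij})^\top$ then obeys the closed system $\dot\bz=\bJ\bz$, where
\begin{align}\label{J}
\bJ+2\bI=
\begin{bmatrix}2r&0&0\\ 0&2/r&0\\ r/\tau&1/(r\tau)&2-1/\tau\end{bmatrix}
\begin{bmatrix}1&0&-1\\ 0&1&-1\\ 0&0&1\end{bmatrix}.
\end{align}
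At $\bz=\bu:=(\sigma_j,-\sigma_i,\sigma_j-\sigma_i)^\top$ we have $f_{ij}=1$ and $f_{ji}=-1$, so \eqref{lin} shows that $\bJ\bu=\bO$. Let $0,\lambda_1,\lambda_2$ be the eigenvalues of $\bJ$. The trace and the determinant of \eqref{J} give
\begin{align*}
\lambda_1+\lambda_2=2\gamma-4-\frac{\gamma+1}{\tau},\qquad 2(\lambda_1+2)(\lambda_2+2)=4\left(2-\frac1\tau\right),
\end{align*}
that is,
\begin{align}\label{roots}
\lambda_1+\lambda_2=-\kappa-1/\tau,\qquad \lambda_1\lambda_2=2\kappa .
\end{align}

\emph{Suppose $\kappa>0$ for every pair.} By \eqref{roots}, $\lambda_1$ and $\lambda_2$ have negative real parts, so $\bz(t)$ converges to a multiple $A_{ij}\bu$ of the null vector. Hence $\delta\bW$ and $\delta\bM$ converge, and $(f_{ij},f_{ji})\to(A_{ij},-A_{ij})$. Thus $\bA$ is antisymmetric and $\delta\bF\to[\,\bA\ \ \bO\,]=\bA\bar\bF$, which is \eqref{def}.\footnote{The conclusion persists if $\delta\bM$ is allowed to be nonsymmetric. By \eqref{lin}, $m_{ij}-m_{ji}$ is then a multiple of $e^{-t/\tau}$, so $\dot\bz=\bJ\bz+O(e^{-t/\tau})$. Since $e^{t\bJ}$ converges to a projection onto the line through $\bu$, variation of constants shows that $\bz(t)$ still converges to a point of that line.}

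\emph{Suppose $\kappa\le0$ for some pair.} Then $r\ne1$, because $r=1$ gives $\kappa=2/\tau$. So $i\ne j$, and $\bz(0)$ can be chosen freely. If $\kappa<0$, then \eqref{roots} shows that $\bJ$ has a positive eigenvalue. If $\kappa=0$, then zero is a double eigenvalue. But $\bJ$ has rank two, since its upper left block $\diag(2r-2,\,2/r-2)$ is invertible, so this eigenvalue has a Jordan block of size two. In both cases some solution is unbounded, and the fixed point is not linearly stable. \qed

\section{Proof of Theorem \ref{thPSW}}\label{APSW}

\subsection{Proof of items 1 and 2}

At a fixed point of \eqref{psw}, $\bar\bF\bC=\bar\bM\bar\bF$ and $\bar\bF\bC\bar\bF^\top=\bI$. The second equation is item 1, and it shows that $\bar\bF$ has rank $k$. The first makes the row space invariant under $\bC$, which gives item 2.

\subsection{Proof of item 3}

Choose input coordinates as before, so that $\bar\bF=[\,\bG\ \ \bO\,]$, and let $\bS=\diag(\sigma_1,\dots,\sigma_k)$. Since $\bG\bS\bG^\top=\bI$, the matrix $\bS$ is invertible and $\bG\bS^{1/2}$ is orthogonal. By \eqref{sym} we may take $\bG=\bS^{-1/2}$, and then $\bar\bW=[\,\bS^{1/2}\ \ \bO\,]$ and $\bar\bM=\bS$.

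For $j\le k$, redefine $w_{ij}:=\sqrt{\sigma_j}\,\delta W_{ij}$ and $f_{ij}:=\sqrt{\sigma_j}\,\delta F_{ij}$. The first two equations of \eqref{lin} are unchanged, and the third becomes
\begin{align*}
\tau\dot m_{ij}=f_{ij}+f_{ji}.
\end{align*}
So Eq.~\eqref{out} still holds, and item 3 follows.

\subsection{Proof of item 4}

In \eqref{J}, only the last row of the left factor changes. It becomes $\big(1/(\tau\sigma_i),\ 1/(\tau\sigma_j),\ 2\big)$. We still have $\bJ\bu=\bO$, and now $\det(\bJ+2\bI)=8$. Therefore
\begin{align*}
\lambda_1+\lambda_2=-\kappa,\qquad\lambda_1\lambda_2=2\kappa,\qquad\text{where}\quad
\kappa:=-\Tr\bJ=\frac{\sigma_i+\sigma_j-2\tau(\sigma_i-\sigma_j)^2}{\tau\sigma_i\sigma_j}.
\end{align*}
Condition \eqref{tauPSW} says that $\kappa>0$ for every pair, and $r=1$ again implies $\kappa>0$. The last two paragraphs of Appendix \ref{item4} now apply, for symmetric $\delta\bM$. In the stable case they give $\delta F_{ij}\to A_{ij}/\sqrt{\sigma_j}=(\bA\bar\bF)_{ij}$ for $j\le k$, as \eqref{def} requires. \qed

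\end{document}
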